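# Boundedness of Sparse DNN Relaxations: Four Forbidden Subgraphs and Excluded Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a feasible quadratic optimization problem with linear and complementarity constraints whose linear constraints define a polytope. Its sparse doubly nonnegative (DNN) relaxation, introduced by Arima, Kim, Kojima and Toh, imposes the DNN constraint only on the cliques of a chordal graph. We ask for which graphs this relaxation, with no bounds added, is bounded for all such data. We prove that this holds exactly when the graph on the original variables avoids four induced subgraphs, of orders 6, 6, 7 and 9. The same condition characterizes, for all such data, finiteness of the relaxation value and convergence of the Lagrangian bounds to it. It is unchanged if the clique blocks are required to be completely positive. We also prove that a class of sparsity patterns has chordal extensions of bounded clique size that guarantee boundedness if and only if it excludes a ladder as a minor. For $n$ variables and bandwidth $w$ with $2\le w\le n/2$, the least sufficient clique size is $\Theta(w\log(n/w))$.

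**Key words:** *doubly nonnegative relaxation, Lagrangian-conic relaxation, chordal sparsity, matrix completion, forbidden induced subgraphs*

**Mathematics Subject Classification:** *90C20, 90C22, 15A83, 05C75*

## 1 Introduction

This paper concerns the quadratic optimization problem (QOP)

$$
\zeta^*=\inf\left\{\boldsymbol u^TQ\boldsymbol u+2\boldsymbol c^T\boldsymbol u \;\middle|\; \boldsymbol u\in P,\ u_iu_j=0\ ((i,j)\in\mathcal E)\right\},\tag{1.1}
$$

where $P=\{\boldsymbol u\in\mathbb R^n_+ : A\boldsymbol u+\boldsymbol b=\boldsymbol 0\}$.

When $P$ is nonempty and bounded, the doubly nonnegative (DNN) relaxation of (1.1) has a bounded feasible region [15]. Its value is then finite for a feasible QOP, and the Lagrangian-DNN bounds converge to that value. Arima, Kim, Kojima and Toh [4, Section 6] proposed a sparse relaxation that keeps only the blocks indexed by the cliques of a chordal graph. This loses nothing from the semidefinite constraint, but it discards the sign constraints outside the cliques.

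We ask *which graphs retain enough sign constraints to detect that $P$ is bounded, and how much fill-in is needed when a graph does not.*

### 1.1 Our framework

Index the matrices of order $1+n$ by $0,1,\dots,n$, and put

$$
Q^0=\begin{pmatrix}0&\boldsymbol c^T\\ \boldsymbol c&Q\end{pmatrix},\qquad Q^1=(\boldsymbol b\ \ A)^T(\boldsymbol b\ \ A),\qquad H^0=e_0e_0^T .
$$

Let $Q^2,\dots,Q^m$ be the matrices $e_ie_j^T+e_je_i^T$ $((i,j)\in\mathcal E)$, and let $H^1=\sum_{k=1}^mQ^k$.

Fix a chordal graph $\bar G$ on $\{0,\dots,n\}$ and let $G=\bar G-0$. A symmetric matrix has *pattern in* a graph if its nonzero off-diagonal entries lie on edges. Let $\mathbb V$ be the space of matrices with pattern in $\bar G$. We also read its elements as partial matrices, specified on the diagonal and the edges. Writing $X_C$ for a principal submatrix, define

$$
\begin{aligned}
\mathbb D(\bar G)&=\{X\in\mathbb V: X_C\text{ is positive semidefinite and nonnegative for every clique }C\},\\
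\mathbb P(\bar G)&=\{X\in\mathbb V: X_C\text{ is completely positive for every clique }C\}.
\end{aligned}
$$

Throughout, $\mathbb K$ is a closed convex cone with $\mathbb P(\bar G)\subseteq\mathbb K\subseteq\mathbb D(\bar G)$, and

$$
\begin{aligned}
F(\mathbb K)&=\{X\in\mathbb K: X_{00}=1,\ \langle Q^k,X\rangle=0\ (k=1,\dots,m)\},\\
\zeta(\mathbb K)&=\inf\{\langle Q^0,X\rangle : X\in F(\mathbb K)\},\\
\eta(\lambda,\mathbb K)&=\inf\{\langle Q^0+\lambda H^1,X\rangle: X\in\mathbb K,\ X_{00}=1\}.
\end{aligned}
$$

For $\mathbb K=\mathbb D(\bar G)$ these are the sparse DNN and Lagrangian-DNN relaxations of [4], with the unused entries removed. We impose the following condition on the data.

**Condition (A)** QOP (1.1) is feasible, $P$ is bounded, and $Q^0,\dots,Q^m\in\mathbb V$.

It was left open in [4, Remark 6.1] whether boundedness of $P$ implies boundedness of $F(\mathbb D(\bar G))$. It does not.

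**Example 1.1.** Minimize $-u_1^2$ over $\boldsymbol u\in\mathbb R^6_+$ subject to

$$2u_{i-1}-3u_i+2u_{i+1}=1\qquad(i=2,3,4,5).$$

The all-ones vector $\mathbf 1$ is feasible. Adding the equations with weights $3,5,5,3$ gives $6u_1+u_2+u_3+u_4+u_5+6u_6=16$, so $P$ is bounded. The sparsity graph is already chordal, with maximal cliques $\{0,i-1,i,i+1\}$.

Let $D\in\mathbb V$ vanish in row $0$ and have the block

$$\begin{pmatrix}8&6&1\\6&8&6\\1&6&8\end{pmatrix}$$

on each $\{i-1,i,i+1\}$. This block is DNN and annihilates $(2,-3,2)^T$. Hence $D$ is a recession direction of $F(\mathbb D(\bar G))$, and $\zeta(\mathbb D(\bar G))=-\infty$.

### 1.2 Contribution

Define four graphs as follows.

- $G_1$ has vertices $1,\dots,6$, with distinct $i,j$ adjacent when $|i-j|\le2$.
- $G_2$ is $G_1$ with the edge $\{2,5\}$ added.
- $G_3$ consists of the clique $\{1,2,3,4\}$ and vertices $5,6,7$ with neighborhoods $\{1,2\}$, $\{1,3,4\}$, $\{2,3,4\}$.
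- $G_4$ consists of the clique $\{1,\dots,5\}$ and vertices $6,7,8,9$ with neighborhoods $\{1,3,4\}$, $\{1,2,4\}$, $\{1,2,3\}$, $\{2,3,4,5\}$.

**Condition (B)** None of $G_1,G_2,G_3,G_4$ is an induced subgraph of $G$.

Our results are as follows.

(a) $F(\mathbb K)$ is bounded for all data satisfying Condition (A) if and only if Condition (B) holds (Theorem 4.6). Under both conditions, $\eta(\lambda,\mathbb K)\uparrow\zeta(\mathbb K)>-\infty$ as $\lambda\to\infty$. If Condition (B) fails, some data satisfying Condition (A) give $\zeta(\mathbb K)=-\infty$, and others give $\zeta(\mathbb K)=\zeta^*$ but $\eta(\lambda,\mathbb K)=-\infty$ for every $\lambda$. The criterion does not depend on $\mathbb K$. It also shows that Example 1.1 has the fewest variables possible.

(b) Suppose that the data have a fixed pattern and we may choose its chordal extension. Over a class of patterns, cliques of bounded size can guarantee boundedness under Condition (A) if and only if the class excludes a ladder minor. For bandwidth $w$ with $2\le w\le n/2$, cliques of size $\Theta(w\log(n/w))$ are necessary and sufficient (Theorem 5.4). The semidefinite constraint alone needs only size $w+1$.

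### 1.3 Related work

Chordal conversion [9] rests on the completion theorem of Grone et al. [11] and the decomposition theorem of Agler et al. [1]. Drew and Johnson [8] showed that partial DNN matrices always have DNN completions only on block-clique graphs. Kim, Kojima and Toh [16] used the completion property of these graphs to prove that their sparse and dense relaxations agree. Condition (B) holds for block-clique graphs, and also for many graphs whose cliques have arbitrarily large overlaps.

The closest earlier result is [4, Lemma 6.4]. It gives boundedness when the variables of each clique are bounded by the equations and the sign constraints of that clique alone. Yıldırım [20] studied boundedness of dense relaxations. Recent work treats exactness of clique-wise semidefinite relaxations [17] and sparse cuts that recover the dense DNN bound [12]. We know of no earlier classification of the graphs that preserve boundedness.

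Section 5 uses a theorem of Huynh et al. [13] on excluded ladders. It also adapts three known ideas: nested dissection [10], the simulation of edge contraction by large weights [7], and the edge count for two-hop shortcuttings of a path [2] (see also [18]).

### 1.4 Paper outline

Section 2 translates boundedness into a question about vectors placed on the vertices of $G$. Section 3 treats the four forbidden graphs. Section 4 describes the graphs that avoid them and proves (a). Section 5 proves (b), and Section 6 concludes.

## 2 Basic Analysis of Recession Directions

### 2.1 Notation, symbols and basics

For a graph with vertex set $V$, let

$$
\begin{aligned}
\partial K&=\text{the set of vertices outside }K\subseteq V\text{ with a neighbor in }K,\\
W_a&=\text{the set of vertices other than }a\text{ that are not adjacent to }a.
\end{aligned}
$$

A vertex $a$ is *universal* if $W_a=\emptyset$. A set is *complete* to a disjoint set if all edges between them are present. A *separator* is a set whose deletion leaves a disconnected graph, and a *minimum* separator is one of least size.

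We use the following facts. See [6] for (C1) and (C2).

**(C1)** The maximal cliques of a connected chordal graph are the nodes of a tree in which the cliques containing a vertex $s$ form a subtree $T_s$. The intersection of two cliques adjacent in this tree is a separator.

**(C2)** In a chordal graph, an inclusion-minimal set separating two given vertices is a clique.

**(C3)** If $K$ is a connected set in a connected chordal graph and $\partial K$ is a clique, then some $t_K\in K$ is complete to $\partial K$. Indeed, the subtrees $\bigcup_{t\in K}T_t$ and $T_s$ $(s\in\partial K)$ meet pairwise, so they have a common node.

**(C4)** A partial matrix on a chordal graph with positive semidefinite clique blocks has a positive semidefinite completion [11].

**(C5)** A positive semidefinite matrix with pattern in a chordal graph is a sum of matrices $\rho\rho^T$, with each $\rho$ supported on a clique [1].

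**(C6)** A DNN matrix of order at most four is completely positive [19].

We also use Gordan's theorem: a subspace contains a strictly positive vector if and only if its orthogonal complement contains no nonzero nonnegative vector.

### 2.2 Balanced configurations

A *configuration* on a graph is a family $(v_i)_{i\in V}$ of vectors in a Euclidean space with $\langle v_i,v_j\rangle\ge0$ for all edges $ij$. A *local relation* is a vector $\rho\in\mathbb R^V$, supported on a clique, with $\sum_i\rho_iv_i=0$.

The configuration is *balanced* if some sum $p$ of local relations is strictly positive. After replacing $v_i$ by $p_iv_i$ we may take $p=\mathbf 1$, and we then call it *normalized*. Write $v(K)=\sum_{i\in K}v_i$.

**Lemma 2.1.**

(i) *A balanced configuration remains balanced when vertices carrying the zero vector are added or deleted.*

(ii) *A normalized configuration satisfies $v(V)=0$ and $v(K)\in\operatorname{span}\{v_i:i\in\partial K\}$ for every $K\subseteq V$.*

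*Proof.* (i) For deletion, drop the corresponding coordinates from the local relations. For addition, note that $e_i$ is a local relation when $v_i=0$.

(ii) Write $\mathbf 1$ as a sum of local relations and add up those whose supports meet $K$. The resulting relation is supported in $K\cup\partial K$ and equals $1$ on $K$. Taking $K=V$ gives $v(V)=0$. □

**Lemma 2.2.**

(i) *If $G$ has no nonzero balanced configuration, then $F(\mathbb K)$ is bounded under Condition (A).*

(ii) *Suppose that $G$ has a nonzero balanced configuration whose Gram matrix is completely positive on every clique. Then some data satisfying Condition (A) give $\zeta(\mathbb K)=-\infty$. Other such data give $\zeta(\mathbb K)=\zeta^*=0$ and $\eta(\lambda,\mathbb K)=-\infty$ for all $\lambda\in\mathbb R$.*

*Proof.* (i) If the closed convex set $F(\mathbb K)$ is unbounded, it has a recession direction $D\ne0$. Then $D\in\mathbb D(\bar G)$, $D_{00}=0$ and $\langle Q^1,D\rangle=0$. By (C4), $D$ is the partial Gram matrix of vectors $v_0=0,v_1,\dots,v_n$. The last $n$ of them form a nonzero configuration on $G$.

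By (C5), $A^TA=\sum_r\rho^r(\rho^r)^T$ with each $\rho^r$ supported on a clique of $G$. Since

$$0=\langle Q^1,D\rangle=\sum_r\Big\|\sum_i\rho^r_iv_i\Big\|^2,$$

each $\rho^r$ is a local relation. These vectors span $(\ker A)^\perp$. As $P$ is nonempty and bounded, $\ker A\cap\mathbb R^n_+=\{\boldsymbol 0\}$. By Gordan's theorem the configuration is balanced, a contradiction.

(ii) Let the rows of $A$ be local relations with a strictly positive sum, and take $\boldsymbol b=\boldsymbol 0$ and $\mathcal E=\emptyset$. Then $P=\{\boldsymbol 0\}$ and $Q^1\in\mathbb V$. Put $v_0=0$, let $D\in\mathbb P(\bar G)$ be the partial Gram matrix, and fix $i$ with $v_i\neq0$. We have $H^0+\tau D\in F(\mathbb K)$ for all $\tau\ge0$, so the objective $-u_i^2$ gives $\zeta(\mathbb K)=-\infty$.

Now take the objective $-u_i(A^TA\boldsymbol u)_i$, whose matrix $Q^0$ lies in $\mathbb V$. A positive semidefinite completion $\hat X$ of any $X\in F(\mathbb K)$ satisfies $Q^1\hat X=0$. Hence $\zeta(\mathbb K)=\zeta^*=0$.

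Obtain $D^\epsilon\in\mathbb P(\bar G)$ by replacing $v_i$ with $(1+\epsilon)v_i$. This changes $\sum_lA_{rl}v_l$ from $0$ to $\epsilon A_{ri}v_i$, so

$$\langle Q^0+\lambda H^1,D^\epsilon\rangle=\epsilon(\lambda\epsilon-1-\epsilon)\,(A^TA)_{ii}\,\|v_i\|^2 .$$

Column $i$ of $A$ is nonzero, so this is negative for small $\epsilon>0$. The ray $H^0+\tau D^\epsilon$ gives $\eta(\lambda,\mathbb K)=-\infty$. □

**Remark 2.1.** The choice $\boldsymbol b=\boldsymbol 0$ works whatever the neighbors of $0$ are. If $0$ is universal, we can take $\boldsymbol b=-A\mathbf 1$ instead. Then $P$ is bounded and contains a positive point, and $D$ is still a recession direction.

**Lemma 2.3.** *Let $D$ be the partial Gram matrix of a configuration on $G$. The configuration is not balanced if and only if some positive semidefinite completion of $D$ has a nonzero nonnegative vector in its range.*

*Proof.* The local relations supported on a clique $C$ form $\ker D_C$. By Gordan's theorem, the configuration is not balanced exactly when some nonzero $x\ge0$ satisfies $x_C\in\operatorname{range}D_C$ for all cliques $C$.

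Every vector in the range of a positive semidefinite completion satisfies these inclusions. Conversely, given such an $x$, all the blocks $D_C-\epsilon x_Cx_C^T$ are positive semidefinite for small $\epsilon>0$. Complete them by (C4) and add $\epsilon xx^T$. □

## 3 The Four Forbidden Graphs

Suppose that the first few vertices form a clique, and that each later $v_j$ is a linear combination of the vectors on a clique of earlier neighbors of $j$. Eliminating coefficients from the last vertex backwards shows that every linear relation is a sum of local ones. All the configurations below have this property, so it suffices to exhibit one strictly positive relation.

**Lemma 3.1.** *Each of $G_1,\dots,G_4$ has a nonzero balanced configuration whose Gram matrix is completely positive on every clique.*

*Proof.* For $G_1$ and $G_2$, take

$$v_1,\dots,v_6=(1,-2),\ (1,0),\ (2,1),\ (1,2),\ (0,1),\ (-2,1).$$

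Consecutive vectors are independent, and $4v_1+v_2+v_3+v_4+v_5+4v_6=0$.

For $G_3$, take

$$
\begin{gathered}
v_1=(0,1,0),\quad v_2=(1,1,0),\quad v_3=(-1,4,1),\quad v_4=(-2,2,1),\\
v_5=(1,0,0),\quad v_6=(-1,0,-1),\quad v_7=(1,-1,5).
\end{gathered}
$$

Here $v_5=v_2-v_1$, both $\{v_1,v_3,v_4\}$ and $\{v_2,v_3,v_4\}$ are bases, and

$$v_1+v_2+v_3+v_4+36v_5+42v_6+8v_7=0.$$

In these three cases the inner products on edges are nonnegative, and (C6) applies to every clique.

For $G_4$, let $v_1,\dots,v_4$ be a basis of $\mathbb R^4$ with the positive definite Gram matrix

$$\begin{pmatrix}6&3&1&0\\3&6&3&1\\1&3&6&3\\0&1&3&6\end{pmatrix}.$$

Put $v_5=v_2+\epsilon v_1$ with $\epsilon>0$ small, and define the other vectors as follows.

| vector | inner products with $v_1,v_2,v_3,v_4$ |
|---|---|
| $v_6=3v_1-18v_3+35v_4$ | $0,\ -10,\ 0,\ 156$ |
| $v_7=35v_1-18v_2+3v_4$ | $156,\ 0,\ -10,\ 0$ |
| $v_8=9v_1-5v_2+v_3$ | $40,\ 0,\ 0,\ -2$ |
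| $v_9=-(v_1+v_2+v_3+v_4+3v_6+3v_7+240v_8)$ | $-10078,\ 17,\ 17,\ 2$ |

For small $\epsilon$ this is a configuration, and $v_2,\dots,v_5$ span $\mathbb R^4$. Adding $\frac12(v_5-v_2-\epsilon v_1)=0$ to the relation defining $v_9$ gives a strictly positive relation.

The Gram matrix of $v_1,\dots,v_5$ is completely positive by (C6), because $v_5$ is a nonnegative combination of $v_1$ and $v_2$. The only other clique of size five is $\{2,3,4,5,9\}$.

The coefficient of $v_1$ in $v_9$ is $-2275$, so $v_2,v_3,v_4,v_9$ form a basis. Their Gram matrix is positive definite and has positive entries. By (C6) it is interior to the completely positive cone. That cone is the closure of the convex cone generated by $\{xx^T:x>0\}$, so the matrix equals $BB^T$ for an entrywise positive $B$, independent of $\epsilon$.

The coordinate vector $r$ of $v_5$ in this basis tends to $(1,0,0,0)^T$ as $\epsilon\to0$. Hence $r^TB>0$ for small $\epsilon$. Appending this row to $B$ gives the required factorization. □

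## 4 Characterization of the Graphs That Preserve Boundedness

### 4.1 Graphs satisfying Condition (B)

Call a graph a *spider* if it has a nonempty clique $C$ such that the sets $W_c$ $(c\in C)$ are pairwise disjoint and $\partial W_c\subseteq C\setminus\{c\}$. This extends the thick spiders of [14].

Call a graph a *flower* if it has a vertex $a$, a nonempty set $J$ of neighbors of $a$, and pairwise disjoint sets $U_j\subseteq V\setminus(J\cup\{a\})$ such that, for every $j\in J$,

$$U_j\text{ is complete to }\{a,j\},\qquad \partial U_j\subseteq\{a,j\},\qquad W_j\subseteq\bigcup_{i\in J}U_i .$$

**Lemma 4.1.** *If a 2-connected chordal graph has two nonadjacent vertices $s,t$ with no common neighbor, then it contains an induced $G_1$ or $G_2$.*

*Proof.* In the tree of (C1), let $C_0,\dots,C_r$ be the shortest path from $T_s$ to $T_t$. The separators $S_i=C_{i-1}\cap C_i$ have at least two vertices, and $S_1\cap S_r\subseteq C_0\cap C_r=\emptyset$. Choose $i<j$ with $S_i\cap S_j=\emptyset$ and $j-i$ minimal.

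There are vertices $a\in S_i\cap C_{j-1}$ and $d\in S_j\cap C_i$. This is immediate if $j=i+1$. Otherwise minimality gives $S_i\cap S_{j-1}\ne\emptyset$ and $S_{i+1}\cap S_j\neq\emptyset$. Choose also

$$b\in S_i\setminus\{a\},\quad c\in S_j\setminus\{d\},\quad s'\in C_{i-1}\setminus C_i,\quad t'\in C_j\setminus C_{j-1}.$$

The tree edge $C_{i-1}C_i$ separates $T_{s'}$ from $T_c$, $T_d$ and $T_{t'}$. Hence $s'$ is not adjacent to $c,d,t'$. Likewise $t'$ is not adjacent to $a,b$.

Any three consecutive terms of $s',b,a,d,c,t'$ lie in one of $C_{i-1},C_i,C_{j-1},C_j$. Thus these six vertices induce $G_2$ if $bc$ is an edge, and $G_1$ otherwise. □

In the next two lemmas, **$G$ is 2-connected and chordal, satisfies Condition (B), and has no universal vertex.** Let $k\ge2$ be the size of its minimum separators. For a minimum separator $S$ and $a\in S$, an *$a$-leg* of $S$ is a component $K$ of $G[W_a]$. Such legs exist for every $a\in S$. Put $X_K=\partial K\setminus S$.

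**Lemma 4.2.** *Every minimum separator $S$ has the following properties.*

(i) *The sets $W_a$ $(a\in S)$ are pairwise disjoint. For an $a$-leg $K$, the set $\partial K=(S\setminus\{a\})\cup X_K$ is a clique and a separator, and $X_K$ is nonempty and complete to $S$. No edge joins two different legs.*

(ii) *All legs $K$ and all sets $X_K$ lie in one component of $G-S$. The other components are complete to $S$.*

(iii) *If $K$ is an $a$-leg and $L$ is a $b$-leg with $a\ne b$, then one of $X_K,X_L$ is a singleton contained in the other.*

*Proof.* (i) By (C2), $S$ is a clique. Suppose that $t\in W_a\cap W_b$ for distinct $a,b\in S$. Take $s$ in a component of $G-S$ not containing $t$. The graph $G-(S\setminus\{a,b\})$ is 2-connected, and $s,t$ have no common neighbor in it. This contradicts Lemma 4.1.

Thus an $a$-leg $K$ is complete to $S\setminus\{a\}$. Every vertex of $\partial K$ is adjacent to $a$, so $\partial K$ is a minimal set separating $a$ from a vertex of $K$. It is therefore a clique of size at least $k$. It follows that $X_K$ is nonempty and complete to $S$. In particular, $\partial K$ meets no leg.

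(ii) Let $K,L$ be as in (iii), and take $t_K,t_L$ from (C3). If there were $x\in X_K\setminus X_L$ and $y\in X_L\setminus X_K$, the sequence $t_K,x,b,a,y,t_L$ would induce $G_1$ or $G_2$. Hence $X_K$ and $X_L$ are nested, and they intersect.

Since $|S|\ge2$, all the sets $K\cup X_K$ lie in one component of $G-S$. A vertex $s$ of another component belongs to no leg, so it is complete to $S$.

(iii) Suppose that $X_K\cap X_L$ contains distinct vertices $x,y$. With $s$ as above, the clique $\{a,b,x,y\}$ and the vertices $s,t_L,t_K$ induce $G_3$. Hence the smaller of the two nested sets is a singleton. □

**Lemma 4.3.** *$G$ is a spider or a flower.*

*Proof.* First suppose that $|X_K|=1$ for every leg of every minimum separator. By Lemma 4.2(iii), all legs of a given minimum separator have the same $X_K$. Fix $S$, let this set be $\{x\}$, and consider the clique $C=S\cup\{x\}$.

We have $\partial W_a=C\setminus\{a\}$ for $a\in S$. Thus $C\setminus\{c\}$ is a minimum separator for every $c\in C$. Since $|C|\ge3$, any two vertices of $C$ lie in one of these separators. By Lemma 4.2(i), the sets $W_c$ $(c\in C)$ are pairwise disjoint.

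Take distinct $a,b\in S$ and let $S'=C\setminus\{a\}$. The $b$-legs of $S'$ satisfy $\partial K\setminus S'=\{a\}$, so its $x$-legs do too. Hence $\partial W_x=C\setminus\{x\}$, and $G$ is a spider.

Now suppose that some minimum separator $S$ has an $a$-leg $K$ with $|X_K|\ge2$. If $k\ge3$, take distinct $b,c\in S\setminus\{a\}$, a $b$-leg $L$ and a $c$-leg $L'$. By Lemma 4.2(iii), $X_L=X_{L'}=\{x\}\subset X_K$ for some $x$. Take $y\in X_K\setminus\{x\}$, and take $s$ in a component of $G-S$ containing no leg. Then $a,b,c,x,y,t_L,t_{L'},s,t_K$, in this order, induce $G_4$.

Therefore $k=2$. Define

$$J=\{j\in\partial K:\{a,j\}\text{ is a separator}\},$$

which contains the other vertex of $S$. For $j\in J$, let $U_j$ be the union of the components of $G-\{a,j\}$ not containing $K$.

By Lemma 4.2(ii), $U_j$ is complete to $\{a,j\}$. It is disjoint from $\partial K\supseteq J$, and $\partial U_j=\{a,j\}$. A vertex in $U_i\cap U_j$ with $i\neq j$ would put $i$ in $\partial U_j$, so these sets are pairwise disjoint.

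Finally, apply Lemma 4.2(iii) to the separator $\{a,j\}$, for which $|\partial K\setminus\{j\}|\ge2$. Each $j$-leg $L$ has $\partial L=\{a,i\}$ for some $i\in\partial K$. Thus $i\in J$, and $L$ is a component of $G-\{a,i\}$ disjoint from $K$. Hence $L\subseteq U_i$, and $G$ is a flower. □

### 4.2 Configurations on spiders and flowers

**Lemma 4.4.** *In a balanced configuration on a spider, some $v_i$ is zero.*

*Proof.* Suppose not, and normalize. Let $\Gamma$ be the Gram matrix of $(v_c)_{c\in C}$, and put

$$M_{cd}=-\langle v(W_c),v_d\rangle\qquad(c,d\in C).$$

For $c\ne d$, the set $W_c$ is complete to $d$, so $M_{cd}\le0$. Let $R=V\setminus\bigcup_cW_c$. Each $d\in C$ lies in $R$ and is adjacent to its other vertices. Since $v(V)=0$,

$$\sum_cM_{cd}=\langle v(R),v_d\rangle\ge\|v_d\|^2>0 .$$

A matrix with nonpositive off-diagonal entries and positive column sums is invertible and has a nonnegative inverse [5, Chapter 6].

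We use the classical diagonal scaling of such matrices. Let $\Pi$ be the diagonal matrix with diagonal $M^{-1}\mathbf 1>0$. Then $M\Pi$ has positive row and column sums. Hence $M\Pi+\Pi M^T$ is strictly diagonally dominant and positive definite. By congruence, $\Pi^{-1}M+M^T\Pi^{-1}$ is positive definite.

By Lemma 2.1(ii), $v(W_c)=\sum_dB_{cd}v_d$ for a matrix $B$ with zero diagonal. Thus $M=-B\Gamma$, which forces $\Gamma$ to be positive definite. We obtain the contradiction

$$0=-\operatorname{tr}(\Pi^{-1}B)=\operatorname{tr}(\Pi^{-1}M\Gamma^{-1})=\tfrac12\langle\Pi^{-1}M+M^T\Pi^{-1},\Gamma^{-1}\rangle>0 .\qquad\square$$

**Lemma 4.5.** *In a balanced configuration on a flower, some $v_i$ is zero.*

*Proof.* Suppose not. Normalize, and let $e=v_a/\|v_a\|$. By Lemma 2.1(ii), for $j\in J$ we can write

$$v_j=\alpha_je+z_j,\qquad v(U_j)=\sigma_je+\beta_jz_j,\qquad z_j\perp e .$$

The edges of the flower give

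$$\alpha_j\ge0,\qquad\sigma_j\ge0,\qquad\sigma_j\alpha_j+\beta_j\|z_j\|^2\ge0.\tag{4.1}$$

Let $J_-=\{j\in J:\beta_j<0\}$, and put

$$\sigma=\sum_{j\in J}\sigma_j,\qquad y_+=\sum_{j\in J\setminus J_-}\beta_jz_j,\qquad y_-=\sum_{j\in J_-}|\beta_j|z_j .$$

Each $j\in J$ is adjacent to all other vertices outside $\bigcup_iU_i$. Since $v(V)=0$,

$$\sigma\alpha_j+\langle y_+-y_-,z_j\rangle=\Big\langle\sum_{i\in J}v(U_i),v_j\Big\rangle\le-\|v_j\|^2<0.\tag{4.2}$$

Multiplying (4.2) by $\beta_j$ and summing over $J\setminus J_-$ gives $\|y_+\|^2\le\langle y_+,y_-\rangle$. If $J_-=\emptyset$, then $y_+=y_-=0$, which contradicts (4.2).

Otherwise, multiplying (4.2) by $|\beta_j|$ and summing over $J_-$ gives

$$\sigma\sum_{j\in J_-}|\beta_j|\alpha_j<\|y_-\|^2-\langle y_+,y_-\rangle\le\|y_-\|^2 .$$

On the other hand, (4.1) and the Cauchy–Schwarz inequality give

$$\|y_-\|^2\le\Big(\sum_{j\in J_-}\sqrt{\sigma_j}\sqrt{|\beta_j|\alpha_j}\Big)^2\le\sigma\sum_{j\in J_-}|\beta_j|\alpha_j .$$

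These inequalities are incompatible. □

### 4.3 The characterization

We can now combine the results of Sections 2–4.

**Theorem 4.6.** *Let $\bar G$ be chordal, let $G=\bar G-0$, and let $\mathbb K$ be a closed convex cone with $\mathbb P(\bar G)\subseteq\mathbb K\subseteq\mathbb D(\bar G)$. The following are equivalent.*

(i) *$F(\mathbb K)$ is bounded for all data satisfying Condition (A).*

(ii) *$\zeta(\mathbb K)>-\infty$ for all data satisfying Condition (A).*

(iii) *$\eta(\lambda,\mathbb K)\to\zeta(\mathbb K)$ as $\lambda\to\infty$ for all data satisfying Condition (A).*

(iv) *Every nonzero partial matrix on $G$ with DNN clique blocks has a positive semidefinite completion whose range contains a nonzero nonnegative vector.*

(v) *$G$ has no induced $G_1$, $G_2$, $G_3$ or $G_4$.*

*Proof.* If (v) fails, extend the configuration of Lemma 3.1 by zero vectors, using Lemma 2.1(i). Then (i)–(iii) fail by Lemma 2.2(ii), and (iv) fails by Lemma 2.3.

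Assume (v). We claim that $G$ has no nonzero balanced configuration. Otherwise, take a smallest induced subgraph $G[V]$ that has one, and normalize it. By Lemma 2.1(i), all its vectors are nonzero. There is no universal vertex $a$, since that would give $0=\langle v(V),v_a\rangle\ge\|v_a\|^2$.

Suppose that $G[V]$ is disconnected or has a cut vertex. Then $V=V_1\cup V_2$ for proper subsets with $|V_1\cap V_2|\le1$, such that every clique lies in $V_1$ or $V_2$. Hence $\mathbf 1=p^1+p^2$, where $p^r$ is a sum of local relations supported in $V_r$.

Each $p^r$ equals $1$ on the vertices belonging only to $V_r$. At the common vertex, if there is one, $p^1$ or $p^2$ is positive. The restriction to $V_1$ or $V_2$ is therefore balanced, contradicting minimality.

Thus $G[V]$ is 2-connected. It is a spider or a flower by Lemma 4.3, contradicting Lemma 4.4 or 4.5. This proves the claim.

Lemma 2.2(i) now gives (i), and hence (ii). Lemma 2.3 and (C4) give (iv). For (iii), we apply [4, Theorem 2.6(iii)]. It gives $\eta(\lambda,\mathbb K)\uparrow\zeta(\mathbb K)$ whenever $\mathbb K$ is a closed convex cone, $F(\mathbb K)$ is nonempty and bounded, and $H^0,Q^1,\dots,Q^m\in\mathbb K^*$. Here a feasible $\boldsymbol u$ yields a point of $F(\mathbb K)$. Also $Q^1\in\mathbb K^*$ by (C4), and the other matrices are entrywise nonnegative. □

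## 5 Applications to the Choice of a Chordal Extension

Let $\Sigma$ be any graph on $\{1,\dots,n\}$. We say that the data have *pattern in $\Sigma$* if $Q$ and $A^TA$ do and all pairs in $\mathcal E$ are edges of $\Sigma$. As in [4], the pattern is read from $A^TA$, so cancellation between rows of $A$ is allowed.

Given a chordal extension $G$ of $\Sigma$, form $\bar G$ by adding $0$ as a universal vertex. Call $G$ *adequate* if $F(\mathbb D(\bar G))$ is bounded for all data with pattern in $\Sigma$ that satisfy Condition (A). Define

$$\omega^*(\Sigma)=\text{the least clique number of an adequate extension of }\Sigma .$$

Condition (B) implies adequacy. Lower bounds need a separate argument, because the data may not use the fill-in edges.

Let $B_{n,w}$ be the graph on $\{1,\dots,n\}$ in which distinct $i,j$ are adjacent when $|i-j|\le w$. A *ladder* is a $2\times r$ grid. Let $\operatorname{td}_2(\Sigma)$ be the least number of colors in a vertex coloring for which every connected subgraph without a cut vertex has a color occurring exactly once. By [13, Theorem 1], $\operatorname{td}_2$ is bounded on a class of graphs if and only if the class excludes some ladder as a minor.

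### 5.1 Upper bounds

**Lemma 5.1.** *We have $\omega^*(\Sigma)\le\operatorname{td}_2(\Sigma)$. Moreover, $\omega^*(B_{n,w})\le\ell w$ whenever $n\le(2^\ell-1)w$ for an integer $\ell$.*

*Proof.* The graphs $G_1,\dots,G_4$ are 2-connected and have no universal vertex. Hence chordality and Condition (B) are preserved by adding a universal vertex, and by gluing two graphs along at most one vertex. We construct the extensions inductively with these operations.

If $\Sigma$ is disconnected or has a cut vertex, extend its two sides and glue them. Otherwise some vertex $a$ has a unique color. Extend $\Sigma-a$, which uses one color fewer, and add $a$ as a universal vertex. The resulting clique number is at most the number of colors.

For $B_{n,w}$ with $n\le w$, use the complete graph. For $n>w$, delete $w$ consecutive middle vertices. This leaves two mutually nonadjacent bands, each with at most $(2^{\ell-1}-1)w$ vertices. Extend them and add the deleted vertices as universal vertices. □

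### 5.2 Lower bounds

A *strip* in $\Sigma$ is a sequence $Z_1,\dots,Z_r$ of disjoint nonempty connected sets such that $\Sigma$ has an edge between $Z_i$ and $Z_j$ whenever $1\le|i-j|\le2$. In other words, it is a model of a $B_{r,2}$ minor.

**Lemma 5.2.** *Let $G$ be an adequate extension of $\Sigma$, and let $Z_1,\dots,Z_r$ be a strip in $\Sigma$. Let $H$ be the graph on $\{1,\dots,r\}$ in which $i,j$ are adjacent when $G$ has an edge between $Z_i$ and $Z_j$. Then $H$ has diameter at most two.*

*Proof.* The graph $H$ is connected. Suppose that some vertex is at distance three from a vertex $i_0$. Assign to $i$ the unit vector in $\mathbb R^2$ at angle

$$70^\circ\cdot\min\{3,\operatorname{dist}_H(i_0,i)\}.$$

Perturb these slightly to obtain pairwise independent vectors $z_1,\dots,z_r$. They have positive inner products on the edges of $H$ and lie in no closed half-plane through the origin.

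Let $\rho^i\ne0$ be a relation among $z_i,z_{i+1},z_{i+2}$, and put $M=\sum_{i=1}^{r-2}\rho^i(\rho^i)^T$. The $\rho^i$ are independent, so

$$\ker M=\{(\langle y,z_i\rangle)_{i=1}^r: y\in\mathbb R^2\}.$$

We transfer $M$ to $Z=\bigcup_iZ_i$. Form a symmetric matrix $M'$ by placing $M_{ii}$ at one vertex of $Z_i$ and each nonzero off-diagonal $M_{ij}$ on one edge of $\Sigma$ between $Z_i$ and $Z_j$. Let $L$ be the sum of the Laplacians of the graphs $\Sigma[Z_i]$. A vector $x\in\ker L$ takes a constant value $\xi_i$ on each $Z_i$, and then $x^TM'x=\xi^TM\xi$.

Fix an edge $pq$ of $\Sigma$ with $p\in Z_1$ and $q\in Z_2$. Since $z_1,z_2$ are independent, $M'$ is positive definite on $\{x\in\ker L:x_p=x_q=0\}$. As $L$ is positive semidefinite, it follows that $M'+tL$ is positive definite on $\{x:x_p=x_q=0\}$ for all large $t$.

For such $t$ and $y\in\mathbb R^2$, minimize $x^T(M'+tL)x$ subject to $x_p=\langle y,z_1\rangle$ and $x_q=\langle y,z_2\rangle$. The unique minimizer is linear in $y$, so it has the form $x_l=\langle y,v_l^t\rangle$ with $v^t_l\in\mathbb R^2$.

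Increasing $t$ adds a quadratic penalty to a strongly convex problem. Hence, as $t\to\infty$, the minimizer tends to the minimizer under the additional constraint $Lx=0$. The latter has $\xi_i=\langle y,z_i\rangle$, and so $v_l^t\to z_i$ for $l\in Z_i$. Fix $t$ so large that the vectors $v_l^t$ form a configuration on $G[Z]$ and lie in no closed half-plane through the origin.

Subtract from the $\{p,q\}$ block of $M'+tL$ the $2\times2$ Schur complement obtained by eliminating the other coordinates. The resulting matrix $\tilde M$ is positive semidefinite and has pattern in $\Sigma[Z]$. Its kernel consists of the minimizers $(\langle y,v_l^t\rangle)_{l\in Z}$, so it contains no nonzero nonnegative vector.

Choose $A$ with $A^TA=\tilde M\oplus I$, where the identity acts outside $Z$. Take $\boldsymbol b=\boldsymbol 0$, $\mathcal E=\emptyset$ and the zero objective. These data have pattern in $\Sigma$, and $P=\{\boldsymbol 0\}$.

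Extend $(v_l^t)$ by zero vectors. Its partial Gram matrix $D$ is a nonzero element of $\mathbb D(\bar G)$ with $D_{00}=\langle Q^1,D\rangle=0$. The feasible ray $H^0+\tau D$ contradicts adequacy. □

**Lemma 5.3.** *Let $w\ge2$, and let $H$ be a graph on $\{1,\dots,2^\ell w\}$. Suppose that, in every interval $I$, any two nonadjacent vertices have at least $w-1$ common neighbors in $I$. Then $H$ has treewidth at least $\ell(w-1)/8$.*

*Proof.* Split an interval of length $2h$, with $h\ge w$, into its two halves. Let $d(i)$ count the neighbors of $i$ in the opposite half. We show that at least $h(w-1)/4$ edges join the halves.

This is clear if $d(i)\ge(w-1)/2$ throughout the left half. Otherwise take $i$ on the left with $d(i)<(w-1)/2$. More than $h/2$ vertices $j$ on the right are not adjacent to $i$. Each satisfies $d(i)+d(j)\ge w-1$, and hence $d(j)>(w-1)/2$. This gives the bound.

Apply it to the dyadic intervals with $h=w,2w,\dots,2^{\ell-1}w$. No edge is counted twice, and each level contributes at least $|V(H)|(w-1)/8$ edges. A graph of treewidth $\theta$ has at most $\theta|V(H)|$ edges, which proves the assertion. □

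**Theorem 5.4.**

(i) *$\omega^*$ is bounded on a class of graphs if and only if the class excludes some ladder as a minor.*

(ii) *For $w\ge2$ and $n\ge2w$,*

$$1+\frac{w-1}{8}\Big\lfloor\log_2\frac nw\Big\rfloor\ \le\ \omega^*(B_{n,w})\ \le\ w\Big\lceil\log_2\Big(\frac nw+1\Big)\Big\rceil .$$

*Proof.* The "if" part of (i) and the upper bound in (ii) follow from Lemma 5.1 and [13, Theorem 1]. For the rest, let $G$ be an adequate extension with clique number $\omega$. Since $G$ is chordal, all its minors have treewidth at most $\omega-1$.

(i) Let $r=2^{\ell+1}$, and consider the ladder with rails $a_1,\dots,a_{r+1}$ and $b_1,\dots,b_{r+1}$. The sets $\{a_i,a_{i+1}\}$ for odd $i$ and $\{b_i,b_{i+1}\}$ for even $i$, with $1\le i\le r$, form a strip. Hence any $\Sigma$ with this ladder as a minor has a strip of length $r$.

The associated graph $H$ is a minor of $G$. Applying Lemma 5.2 to every interval of the strip shows that $H$ satisfies the hypothesis of Lemma 5.3 with $w=2$. Thus $\omega\ge1+\ell/8$, which tends to infinity with $\ell$.

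(ii) Suppose that two vertices of an interval $I$ are nonadjacent in $G$, and that their set $Y$ of common neighbors in $I$ has $|Y|\le w-2$. List $I\setminus Y$ in increasing order. Entries two places apart differ by at most $2+|Y|\le w$, so these vertices, taken as singletons, form a strip in $B_{n,w}$. But $G[I\setminus Y]$ has diameter greater than two, contradicting Lemma 5.2.

Lemma 5.3 therefore applies to the subgraph of $G$ induced on the first $2^\ell w$ vertices, with $\ell=\lfloor\log_2(n/w)\rfloor$. □

## 6 Concluding Remarks

For a semidefinite relaxation, the choice of chordal extension affects only the computational cost. For a DNN relaxation, it can decide whether the bound is finite and whether the Lagrangian bounds reach it. Theorem 4.6 identifies the graphs on which both properties always hold under Condition (A). Theorem 5.4 shows that, for banded problems of bandwidth at least two, nested dissection guarantees boundedness with cliques of optimal size up to a constant factor.

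These are worst-case results for the relaxation as formulated in [4]. Particular data can give a bounded relaxation on any graph. Boundedness can also be enforced by first computing bounds on the variables and adding them through slack variables or a trace constraint, as in [3]. Condition (B) says exactly when this step is never needed for boundedness. We have not determined whether $\omega^*(\Sigma)$ is within a constant factor of $\operatorname{td}_2(\Sigma)$ for every pattern.
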